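# Admissibility and minimaxity of precision matrix estimators for coloured graphical Gaussian models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**: The precision matrix of a coloured graphical Gaussian model is usually estimated by maximum likelihood or by a coloured $G$-Wishart posterior mean. We study both estimators under Stein's loss, for an arbitrary graph with $p$ vertices and $d$ colour classes and a fixed sample size $n$.

We first determine all models in which the maximum likelihood estimator is admissible, provided that $n\ge2$ and the estimator exists almost surely. It is inadmissible whenever $d\geq3$. For $d\le2$ it is admissible only if the model splits into independent spherical blocks. Second, for $n$ greater than the treewidth, we give a necessary and sufficient condition for it to be minimax. The condition fails whenever $d>p$, and so for every uncoloured graph with an edge.

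Finally, we consider the posterior mean with scale hyperparameter zero and shape $\delta\ge2-n$. It can be admissible only if $\delta=2-2d/p$ and $d\le p$. It is admissible if the normalizing constant blows up at most quadratically at that shape.

## 1 Introduction

Let $G$ be an undirected graph on $p$ vertices, and let $\mathcal G$ be a colouring of its vertices and edges with $d$ classes in all. Write $L$ for the $d$-dimensional space of symmetric matrices that vanish on the non-edges and are constant on each class, and $P$ for the cone of its positive definite elements. The RCON model of Højsgaard and Lauritzen [2008] is $\{N(0,K^{-1}):K\in P\}$. When all colours are distinct, it is the ordinary graphical Gaussian model.

Højsgaard and Lauritzen use the maximum likelihood estimator (henceforth MLE). Massam, Li and Gao [2015] proposed the posterior mean under the coloured $G$-Wishart prior, whose normalizing constant is
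$$I_{\mathcal G}(\delta,D)=\int_P|K|^{(\delta-2)/2}e^{-\langle K,D\rangle/2}\,dK .$$
They evaluated this constant for five types of coloured graph, and Chojecki et al. [2026] did so for a much larger class. We ask whether either estimator can be beaten at every $K$. We use Stein's loss
$$\ell(A,K)=\langle K,A^{-1}\rangle-\log|KA^{-1}|-p,$$
for which the Bayes rule is the posterior mean of $K$.

For the complete graph with $p\ge2$, James and Stein [1961] showed that the MLE is neither admissible nor minimax. Extensions cover lattice conditional independence models [Konno, 2001], star-shaped models [Sun and Sun, 2005] and symmetric cones [Konno, 2007]. Rajaratnam et al. [2008] study risks on decomposable graphs. For independent scale parameters, inadmissibility begins in dimension three [Brown and Fox, 1974; Dey et al., 1987]. These works rely on a transitive group or on an explicit law for the sufficient statistic. A general coloured graph offers neither, and we know of no earlier classification in this generality.

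We obtain three results.

1. Suppose that $n\ge2$ and the MLE exists almost surely. It is admissible only when $G$ has no edges and at most two colours, or when $G$ is a disjoint union of equal complete graphs with one vertex colour and one edge colour. In these cases it is admissible (Theorem 3.1).
2. Suppose that $n$ exceeds the treewidth. The MLE is minimax if and only if its largest risk is reached at a limit of the model that splits into spherical blocks. If $d>p$, its risk can be lowered by a positive constant at all $K$ simultaneously (Theorem 4.1).
3. Among the posterior means with $D=0$ and $\delta\ge2-n$, only the one with $\delta=2-2d/p$ can be admissible, and none is when $d>p$. That one is admissible if $I_{\mathcal G}$ blows up at most quadratically there (Theorem 5.1).

The first proof follows Brown's [1971] principle that inadmissibility reflects transience, in the form of flows [Lyons, 1983]. We build the flow from the faces of $P$. The second combines a correction of the type used by Efron and Morris [1976] with amenability of the triangular group, as in the Hunt–Stein theorem. That group does not preserve the model, so we work on a compact space of rescaled models. This device comes from convex projective geometry [Benzécri, 1960; Vernicos, 2009].

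Sections 3, 4 and 5 treat the three results in turn. Section 6 gives a closed-form improvement and applies the results to the graphs of Massam, Li and Gao.

## 2 Preliminaries

In Sections 2–5, $L$ may be any linear space of symmetric matrices that contains $I$ and vanishes on the non-edges of $G$. We write $\langle A,B\rangle=\operatorname{tr}A^tB$, $\|\cdot\|$ for the associated norm and $\preceq$ for the Loewner order. The letters $c,C$ denote positive constants that may change from line to line. We call $L$ *block-spherical* if it is spanned by mutually orthogonal projections with sum $I$.

The observations are the columns of a $p\times n$ matrix $X$ with density $\varphi_K$, and $S=XX^t/n$. The MLE $\hat K$ maximizes $\log|H|-\langle H,S\rangle$ over $H\in P$. It exists exactly on the open set
$$\mathcal X=\{X:\langle H,S\rangle>0\text{ for all }H\in\bar P\setminus\{0\}\},$$
see for instance Homs et al. [2026, Section 2]. **We assume throughout that $\mathcal X$ has full measure.**

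On $\mathcal X$ the MLE is analytic, and $\hat\Sigma=\hat K^{-1}$ satisfies
$$\langle H,\hat\Sigma\rangle=\langle H,S\rangle,\qquad H\in L.\tag{1}$$
Put $w=|\hat K|^{n/2}$. From (1), and by differentiating the maximized likelihood, we get
$$\langle\hat K,XX^t\rangle=np,\qquad H\preceq\langle H,S\rangle\hat K\ \ (H\in\bar P),\qquad\nabla_X\log w=-\hat KX,\tag{2}$$
$$\ell(\hat K,K)=\sup_{H\in P}\{\log|HK^{-1}|-\langle H-K,S\rangle\}.\tag{3}$$
The supremum in (3) is infinite off $\mathcal X$.

The risk of an estimator $A$ is $R(A,K)=E_K\ell(A,K)$. We call $A$ *uniformly improvable* if some estimator has risk at most $R(A,K)-c$ for all $K\in P$. An estimator whose risk is everywhere infinite is dominated by a constant, so finiteness need not be checked when proving inadmissibility.

We allow arbitrary positive definite estimates. This changes nothing. Indeed, if $A'\in P$ is the MLE computed from $S=A^{-1}$, then (1) and $|A'|\le|A|$ give $\ell(A',K)\le\ell(A,K)$ for all $K\in P$.

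Since $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, every symmetric $\Delta$ with $\|A^{1/2}\Delta A^{1/2}\|\le1/2$ satisfies
$$\ell\big((A^{-1}+\Delta)^{-1},K\big)-\ell(A,K)\le\langle K-A,\Delta\rangle+\|A^{1/2}\Delta A^{1/2}\|^2.\tag{4}$$
For a $p\times n$ matrix $V$, define $A_V=\big(A^{-1}+\frac12(VX^t+XV^t)\big)^{-1}$. Then
$$\ell(A_V,K)-\ell(A,K)\le\langle(K-A)X,V\rangle+\langle A,XX^t\rangle\|A^{1/2}V\|^2,\tag{5}$$
provided the last term is at most $1/4$.

## 3 Admissibility of the maximum likelihood estimator

### 3.1 Three or more colour classes

We need random paths that move at bounded speed and spread out at least as fast as rays in three dimensions. The symbols $\mathbb P,\mathbb E$ refer to the choice of path.

**Lemma 3.1.** *If $d\ge3$, there exist a random path $K_t\in P$, a random smooth path of invertible matrices $F_t$ with $\|F_t\|\le C$, $t\ge0$, and a closed ball $\mathcal Z\subset\mathbb R^{p\times n}$, such that*
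$$cI\preceq F_t^tK_tF_t\preceq CI,\qquad\|F_t^{-1}\dot F_t\|\le C,\tag{6}$$
$$\sup_X\int_0^\infty(1+t)^2\,\mathbb P(X\in F_t\mathcal Z)\,dt<\infty.\tag{7}$$

**Proof.** Suppose first that $\bar P$ contains nonzero singular matrices $H_1,H_2$ whose ranges satisfy $R_1\subsetneq R_2$. Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projections onto $R_1$, $R_2\cap R_1^\perp$ and $R_2^\perp$. Take $\theta$ uniform on $[5,6]\times[3,4]\times[1,2]$ and set
$$K_t=e^{2t\theta_1}H_1+e^{2t\theta_2}H_2+e^{2t\theta_3}I,\qquad F_t=\sum_{i=1}^3e^{-t\theta_i}\Pi_i .$$
As $H_1$ is comparable to $\Pi_1$ and $H_2$ to $\Pi_1+\Pi_2$, (6) holds.

Choose $\mathcal Z$ so that no $\Pi_iZ$ vanishes on it. With $z_i=-\log\|\Pi_iX\|$, the event $X\in F_t\mathcal Z$ forces $|t\theta_i-z_i|\le C$ for each $i$. Its probability is therefore at most $C(1+t)^{-3}$, and it is zero unless $(z_1-C)/6\le t\le(z_1+C)/5$. The integral of $(1+t)^{-1}$ over such $t\geq0$ is bounded uniformly in $z_1$. This gives (7).

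Now suppose that there is no such pair. Then any two non-proportional boundary points $H,H'$ of $P$ have a positive definite sum. Otherwise $H$, $H'$ and $H+H'$ would have the same range, and the largest $s$ with $H-sH'\succeq0$ would give a nonzero matrix of smaller range.

The boundary points of trace one form a semialgebraic set of dimension $d-2\ge1$. It contains an injective continuous semialgebraic arc $H_u$, $0\le u\le1$, of constant rank. Łojasiewicz's inequality [Bochnak et al., 1998, Corollary 2.6.7] states that if $f,g$ are continuous and semialgebraic on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|^k\le C|f|$ for some $k$. Hence
$$H_u+H_{u'}\succeq c|u-u'|^kI .$$
Take $u$ uniform, $K_t=I+e^{2t}H_u$ and $F_t=K_t^{-1/2}$. Then (6) holds.

After shortening the arc, we can choose $\mathcal Z$ so that the projection of $Z$ on $\ker H_u$ has norm at least $c$, for all $u$ and all $Z\in\mathcal Z$. The event $X\in F_t\mathcal Z$ then implies $\|X\|\ge c$ and $\langle H_u,XX^t\rangle\le Ce^{-2t}$. Two values $u,u'$ for which it occurs thus satisfy $|u-u'|^k\le Ce^{-2t}$. Its probability is at most $Ce^{-2t/k}$, and (7) follows. ∎

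**Proposition 3.1.** *If $d\ge3$ and $n\ge2$, the MLE is inadmissible.*

**Proof.** Let $\eta_t$ be the uniform probability density on $F_t\mathcal Z$. Put $q_t=\eta_t/w$ and $v_t=\dot F_tF_t^{-1}X$, and define
$$V(X)=-\varepsilon\int_0^\infty(1+t)\,\mathbb E[q_tv_t]\,dt,\qquad b(X)=\int_0^\infty\mathbb Eq_t\,dt .$$
We show that $\hat K_V$ dominates $\hat K$ for small $\varepsilon$.

For $X\in F_t\mathcal Z\cap\mathcal X$ we have $\langle K_t,S\rangle\le C$. By (2) and (6), the matrix $J=F_t^t\hat KF_t$ satisfies $J\succeq cI$. Moreover $q_t$ is a constant multiple of $|J|^{-n/2}$, and $\|\hat K^{1/2}v_t\|^2\le C\|J\|$. Since $n\ge2$,
$$q_t\big(1+\|\hat K^{1/2}v_t\|^2\big)\le C\,\mathbf 1_{F_t\mathcal Z}(X).\tag{8}$$
By (7), (8) and the Cauchy–Schwarz inequality,
$$b\le C,\qquad\|\hat K^{1/2}V\|^2\le C\varepsilon^2b.\tag{9}$$
These constants do not depend on the true parameter.

Fix $K\in P$ and let $f=\varphi_K/w$, extended by zero off $\mathcal X$. This function is continuous, because the supremum in (3) is lower semicontinuous in $X$. On $\mathcal X$ we have $\nabla f=-f\,(K-\hat K)X$. On bounded sets $\hat K\succeq cI$, so $\|\hat K\|/w$ is bounded. Thus $f$ is locally Lipschitz.

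Let $a(t)=\mathbb E\int f\eta_t\,dX=E_K\mathbb Eq_t$. Substituting $X=F_tZ$ and differentiating gives
$$a'(t)=-E_K\mathbb E\big[q_t\langle(K-\hat K)X,v_t\rangle\big].$$
By (2), $\|\hat K^{-1/2}(K-\hat K)X\|\le\sqrt{np}\,(1+\langle K,S\rangle)$. Together with (7) and (8), this shows that $(1+t)^2a$ and $(1+t)a'$ are integrable and justifies Fubini's theorem. Integrating by parts,
$$E_K\langle(K-\hat K)X,V\rangle=\varepsilon\int_0^\infty(1+t)a'(t)\,dt=-\varepsilon a(0)-\varepsilon E_Kb .$$
By (5) and (9),
$$R(\hat K_V,K)\le R(\hat K,K)-\varepsilon a(0)-(\varepsilon-C\varepsilon^2)E_Kb .$$
Since $a(0)>0$ for every $K$, a single small $\varepsilon$ gives domination. ∎

### 3.2 Two colour classes

In this case we show that an admissible MLE would have to extend meromorphically to a slit plane.

**Proposition 3.2.** *Let $L$ be spanned by $I$ and a matrix $H$ with distinct eigenvalues $\lambda_1<\dots<\lambda_r$. If $r\ge3$, the MLE is inadmissible.*

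**Proof.** Put $t=\operatorname{tr}S$ and $u=\langle H,S\rangle/t\in(\lambda_1,\lambda_r)$. Then $\hat K=(\alpha(u)I+\beta(u)H)/t$ with $\alpha+\beta u=p$. Differentiating the maximized likelihood shows that $\omega=|\alpha I+\beta H|^{n/2}$ satisfies $\omega'/\omega=-n\beta/2$.

Let $g$ be the density of $u$ under $K=I$. Under $K=aI+bH$, the density of $u$ is $|K|^{n/2}(a+bu)^{-np/2}g(u)$, and $E_K(t\mid u)=p/(a+bu)$. Choose a compact set $J\subset(\lambda_1,\lambda_r)$ of positive measure on which $g\ge c$. For $K$ in the compact set $\mathcal B=\{K\in\bar P:\operatorname{tr}K=1\}$, put
$$f_K(u)=(a+bu)^{-np/2}/\omega(u).$$

We claim that no probability measure $\nu$ on $\mathcal B$ has $\int f_K'\,d\nu=0$ almost everywhere on $J$. If one did, analyticity would make $\omega$ proportional to $\int(a+bu)^{-np/2}d\nu$. This integral is holomorphic on $(\mathbb C\setminus\mathbb R)\cup(\lambda_1,\lambda_r)$. So $\beta$ and $z=-\alpha/\beta=u-p/\beta$ would be meromorphic there. As $\hat\Sigma$ is proportional to $(zI-H)^{-1}$, equation (1) reads $\Phi(z(u))=u$, where
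$$\Phi(z)=z-\frac p{\operatorname{tr}(zI-H)^{-1}}=\frac{\operatorname{tr}H}p+\sum_{j=1}^{r-1}\frac{c_j}{z-\mu_j},$$
with $c_j>0$ and $\lambda_j<\mu_j<\lambda_{j+1}$.

The rational function $\Phi$ has degree $r-1$, and the preimage of the lower half-plane is the upper half-plane. Hence $z$ maps the lower half-plane onto an open subset of the upper one. On that subset $z\circ\Phi$ is the identity, so it is the identity on the whole upper half-plane. This forces $r-1=1$, which proves the claim.

The functions $\int f_K'\,d\nu$ form a compact convex subset of $L^2(J)$ that does not contain zero. Its element $\phi$ of least norm is bounded and satisfies $\int_J\phi f_K'\,du\ge c$ for all $K\in\mathcal B$.

Let $\psi=\mathbf 1_J\phi/(g\omega)$, and choose a symmetric $Z$ with $\operatorname{tr}Z=0$ and $\langle H,Z\rangle=1$. Apply (4) with $A=\hat K$ and $\Delta=\varepsilon t\psi(u)Z$. For $K\in\mathcal B\cap P$, the first term has expectation
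$$\varepsilon E_K[\psi(u)(tb-\beta(u))]=-\frac{2\varepsilon}n|K|^{n/2}\int_J\phi f_K'\,du\le-c\varepsilon|K|^{n/2}.$$
The second is at most $C\varepsilon^2\mathbf 1_J(u)$, with expectation at most $C\varepsilon^2|K|^{n/2}$. A small $\varepsilon$ therefore lowers the risk on all of $\mathcal B\cap P$, and by scale invariance on all of $P$. ∎

### 3.3 The admissible cases

The next lemma, which we also use in Section 5, adapts the method of Blyth [1951] and Brown and Hwang [1982]. Let $\rho(A,B)$ be the largest absolute value of the logarithm of an eigenvalue of $AB^{-1}$. This is a metric. Put $\sigma(K)=\rho(K,I)$.

**Lemma 3.2.** *Let $\mu$ be a nonzero measure on $P$ whose posterior is almost surely proper, with mean $\bar K$. Write $\Lambda=\langle K,\bar K^{-1}\rangle$. If*
$$E\big[(1+\Lambda)e^{\rho(K,\bar K)/4}\mid X\big]\le C,\qquad\int e^{-a\sigma}d\mu=O(a^{-2})\ \text{ as }a\downarrow0,\tag{10}$$
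*then $\bar K$ is admissible.*

**Proof.** For small $\varepsilon$, define
$$h(K)=\frac1{\log(1/\varepsilon)}\int_{\varepsilon^2}^{\varepsilon}e^{-a\sigma(K)}\frac{da}a,\qquad k(K)=\frac1{\log(1/\varepsilon)}\int_{\varepsilon^2}^{\varepsilon}e^{-a\sigma(K)}da .$$
Then $h\to1$ pointwise as $\varepsilon\to0$, and $k=-dh/d\sigma\le\varepsilon h$. Both $\log h$ and $\log k$ are $\varepsilon$-Lipschitz for $\rho$. By (10), the measure $h^2\mu$ is finite, and
$$\int k^2d\mu\le\frac C{\log^2(1/\varepsilon)}\iint_{[\varepsilon^2,\varepsilon]^2}\frac{da\,da'}{(a+a')^2}\le\frac C{\log(1/\varepsilon)}.\tag{11}$$

Write $\rho=\rho(K,\bar K)$. By (10) and Jensen's inequality, $E(h^2\mid X)$ and $E(k^2\mid X)$ are within constant factors of $h(\bar K)^2$ and $k(\bar K)^2$. Since $\ell(\bar K,K)\le\Lambda+p\rho$, we also get $\int R(\bar K,K)h^2d\mu\le C\int h^2d\mu<\infty$.

The Bayes rule $\bar K_h$ for $h^2\mu$ satisfies
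$$\bar K_h-\bar K=\frac{E[(h(K)^2-h(\bar K)^2)(K-\bar K)\mid X]}{E(h^2\mid X)},$$
and $|h(K)^2-h(\bar K)^2|\le2h(\bar K)k(\bar K)\rho e^{2\varepsilon\rho}$. Consequently
$$\|\bar K^{-1/2}(\bar K_h-\bar K)\bar K^{-1/2}\|\le Ck(\bar K)/h(\bar K)\le C\varepsilon,$$
and so $E(h^2\mid X)\,\ell(\bar K,\bar K_h)\le CE(k^2\mid X)$. Under the prior $h^2\mu$, the posterior expected loss of $\bar K$ exceeds the minimum by exactly $\ell(\bar K,\bar K_h)$. Integrating over $X$, every estimator $A$ satisfies
$$\int\{R(\bar K,K)-R(A,K)\}h^2d\mu\le C\int k^2d\mu.\tag{12}$$

The loss is strictly convex in $A^{-1}$. If some estimator dominated $\bar K$, averaging the two inverses would give an estimator $A$ that is strictly better wherever $R(\bar K,K)<\infty$, hence $\mu$-almost everywhere. Fatou's lemma, (11) and (12) exclude this. ∎

**Theorem 3.1.** *Let $n\ge2$ and suppose that the MLE exists almost surely. It is admissible if and only if $L$ is block-spherical and $d\le2$.*

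**Proof.** Necessity follows from Propositions 3.1 and 3.2. Conversely, let $K=\sum_{i\le d}k_i\Pi_i$ with $\Pi_i$ of rank $p_i$, and take $\mu=\prod dk_i/k_i$. A posteriori the $k_i$ are independent, with laws $\chi^2_{np_i}/\|\Pi_iX\|^2$. Thus $\bar K=\hat K$ and the first condition in (10) holds. The second holds because $d\le2$. ∎

An adjacency matrix has exactly two eigenvalues if and only if the graph is a disjoint union of complete graphs of a common size at least two. This gives the list of coloured graphs in the Introduction.

## 4 Minimaxity of the maximum likelihood estimator

In this section, $n$ is greater than the treewidth of $G$. This always holds when $n\ge p$.

### 4.1 Limit models

Let $\mathcal T$ be the group of lower triangular matrices with positive diagonal. If $K^{-1}=TT^t$ with $T\in\mathcal T$, the change $X\mapsto T^{-1}X$ turns $L$ into $T^tLT$ and the true parameter into $I$. Let $\mathcal M$ be the closure of these spaces, as $K$ ranges over $P$, in the Grassmannian of $d$-dimensional spaces of symmetric matrices. We call its elements *limit models*.

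The set $\mathcal M$ is compact, and each $M\in\mathcal M$ contains $I$. By approximation, if $M\in\mathcal M$ and $(TT^t)^{-1}\in M$, then $T^tMT\in\mathcal M$.

For standard normal $X$, write $\hat\Sigma_M=T_MT_M^t$, $T_M\in\mathcal T$, for the covariance fitted in $M$. Let $r(M)$ be the risk of the MLE of $M$ at $I$.

**Lemma 4.1.** *In each $M\in\mathcal M$ the MLE exists almost surely, and every positive definite element of $M$ is the MLE for some $X$. If $M_j\to M$ in $\mathcal M$, then $T_{M_j}\to T_M$ almost surely and $r(M_j)\to r(M)$.*

**Proof.** Embed $G$ in a decomposable graph whose cliques have size at most $n$. By (3), the loss of the MLE increases with the model. In the decomposable model it is the sum of the Stein losses on the cliques minus the sum on the separators, by the usual factorization [Lauritzen, 1996]. Each clique term has a law free of $K$, with finite second moment. So $E_K\ell(\hat K,K)^2\le C$ for all $K$.

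The supremum in (3) is lower semicontinuous in the model. Fatou's lemma therefore extends this bound to $\mathcal M$, which gives almost sure existence. Where the MLE exists, it depends continuously on the model by the implicit function theorem. Uniform integrability then gives continuity of $r$.

Every positive semidefinite $Z$ agrees, on the diagonal and the edges of $G$, with a positive semidefinite $S$ of rank at most the treewidth plus one [Laurent and Varvitsiotis, 2014, Lemma 3]. So some $X$ satisfies $\langle H,S\rangle=\langle H,Z\rangle$ for all $H\in L$. This property is preserved by congruence. It passes to limit models because $\operatorname{tr}S=\operatorname{tr}Z$ bounds $X$. Taking for $Z$ the inverse of a positive definite element of $M$ completes the proof. ∎

A nonzero subspace $U$ is a *free block* of $M$ if its orthogonal projection lies in $M$ and every element of $M$ acts on $U$ as a scalar. Distinct free blocks are orthogonal. Thus $M$ is the direct sum of the span of their projections and the space $M^\circ$ of its elements that vanish on all free blocks. We have $M^\circ=0$ exactly when $M$ is block-spherical.

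This decomposition is carried to the corresponding decomposition of $T^tMT$ whenever $K=(TT^t)^{-1}\in M$. Indeed, $T$ is $K^{-1/2}$ times an orthogonal matrix, $K^{-1/2}$ is scalar on each free block, and the operation is reversible.

**Lemma 4.2.** *For a nonzero positive semidefinite $B\in M$, let*
$$\gamma(M,B)=E\,\frac{\langle B,\hat\Sigma_M^2\rangle}{\langle B,\hat\Sigma_M\rangle}-1 .$$
*If $M$ is not block-spherical, the infimum $\gamma(M)$ of $\gamma(M,B)$ over such $B\in M^\circ$ is positive.*

**Proof.** Normalize $\operatorname{tr}B=1$. By the Cauchy–Schwarz inequality and (1), the ratio is at least $\langle B,\hat\Sigma_M\rangle=\langle B,S\rangle$, which has mean one. So $\gamma(M,B)\ge0$.

Equality forces $\hat\Sigma_M$, and hence its inverse, to act almost surely as a scalar on the range $U$ of $B$. By continuity this holds wherever the MLE exists. By Lemma 4.1, every element of $M$ is then scalar on $U$. In particular $B$ is a multiple of the projection on $U$, so $U$ is a free block. This is impossible for $B\in M^\circ$.

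Finally, the ratio is bounded by $\operatorname{tr}S$. So $\gamma(M,\cdot)$ is continuous, and its infimum is attained. ∎

### 4.2 A uniform improvement

Let $\Gamma$ be a bounded Borel map from $\mathcal M$ to the symmetric matrices. Writing $\hat\Sigma=TT^t$ with $T\in\mathcal T$, consider the estimator whose inverse is
$$T\{I-\varepsilon\Gamma(T^tLT)\}T^t .$$
By (4) and triangular equivariance, for small $\varepsilon$ its risk at a parameter with rescaled model $M$ is at most
$$r(M)-\varepsilon\Psi_\Gamma(M)+C\varepsilon^2,\qquad\Psi_\Gamma(M)=E\langle\Gamma(T_M^tMT_M),\,T_M^tT_M-I\rangle.\tag{13}$$
Since $\|T_M^tT_M\|\le\operatorname{tr}S$, the function $\Psi_\Gamma$ is continuous when $\Gamma$ is.

**Proposition 4.1.** *If a compact set $\mathcal C\subset\mathcal M$ contains no block-spherical model, then $\Psi_\Gamma>0$ on $\mathcal C$ for some continuous $\Gamma$.*

**Proof.** Suppose not. Then the linear space of functions $\Psi_\Gamma$ misses the open cone of positive continuous functions on $\mathcal C$. The Hahn–Banach theorem gives a probability measure $\nu$ on $\mathcal C$ with
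$$\int\Psi_\Gamma\,d\nu=0\tag{14}$$
for all continuous $\Gamma$. The left side is the integral of $\Gamma$ against a finite matrix-valued measure on $\mathcal M$. That measure must vanish, so (14) holds for all bounded Borel $\Gamma$.

The group $\mathcal T$ is solvable, hence amenable. It therefore carries probability measures $\xi_j$ such that, for each $T$, the total variation distance between $\xi_j$ and its left translate $T\xi_j$ tends to zero [Greenleaf, 1969].

For $A\in\mathcal T$, let $B(M,A)$ be the $M^\circ$-component of the MLE of $M$ computed from $S=AA^t$. It is positive semidefinite, it is nonzero if $M^\circ\ne0$, and it is a semialgebraic function of $(M,A)$. Whenever $(TT^t)^{-1}\in M$,
$$B(T^tMT,A)=T^tB(M,TA)T .$$
Define
$$\Gamma_j(M)=\int\frac{B(M,A)}{\operatorname{tr}B(M,A)}\,\xi_j(dA),$$
with $\Gamma_j(M)=0$ if $M^\circ=0$. For $M\in\mathcal C$ and $T=T_M$, we obtain
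$$\langle\Gamma_j(T^tMT),T^tT-I\rangle=\int\frac{\langle B(M,A),\hat\Sigma_M^2\rangle}{\langle B(M,A),\hat\Sigma_M\rangle}\,(T\xi_j)(dA)-1 .$$
The integrand is at most $\operatorname{tr}S$. By dominated convergence, replacing $T\xi_j$ by $\xi_j$ changes the expectation by $o(1)$. After this replacement $B$ no longer depends on the data, so Lemma 4.2 gives
$$\liminf_j\Psi_{\Gamma_j}(M)\ge\gamma(M)>0,\qquad M\in\mathcal C .$$
As $\Psi_{\Gamma_j}\ge-1$, Fatou's lemma contradicts (14). ∎

**Theorem 4.1.** *Let $n$ exceed the treewidth of $G$.*

*(a) The MLE is uniformly improvable if and only if no limit model is block-spherical.*

*(b) The MLE is minimax if and only if $\sup_KR(\hat K,K)=r(M)$ for some block-spherical limit model $M$.*

*In particular, if $d>p$, the MLE is uniformly improvable and is not minimax.*

**Proof.** If no limit model is block-spherical, Proposition 4.1 with $\mathcal C=\mathcal M$ and (13) give a uniform improvement.

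By Lemma 4.1, $\sup_KR(\hat K,K)=\max r$. Suppose that $\mathcal C=\{r=\max r\}$ contains no block-spherical model, and take $\Gamma$ from Proposition 4.1. Then $\Psi_\Gamma\ge c$ on an open neighbourhood of $\mathcal C$, and $r\le\max r-c$ outside it. For small $\varepsilon$ the bound (13) has a maximum below $\max r$, so the MLE is not minimax.

Conversely, let $M$ be a block-spherical limit model with block sizes $p_1,\dots,p_d$. Its MLE has the constant risk
$$r(M)=\sum_ip_i\{\log(np_i/2)-\psi(np_i/2)\},$$
where $\psi$ is the digamma function. The Bayes risk of a prior with marginal density $m$ is
$$\int m(X)\{\log|E(K\mid X)|-E(\log|K|\mid X)\}\,dX,\tag{15}$$
and the integrand is nonnegative. For independent gamma priors of shape $a$, (15) equals the expression for $r(M)$ with $np_i/2$ replaced by $a+np_i/2$. Taking $a$ small, truncating and applying Fatou's lemma, we find for each $\eta>0$ a compactly supported prior with Bayes risk above $r(M)-\eta$.

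Let $M_j\to M$ be rescalings of $L$, and project this prior orthogonally onto $M_j$. For large $j$ the result is a prior on the positive definite elements of $M_j$. Its Bayes risk exceeds $r(M)-2\eta$, again by Fatou's lemma in (15). The average risk of the MLE under it tends to $r(M)$, by Lemma 4.1. Thus no uniform improvement exists, and the minimax risk is at least $r(M)$. This proves (a) and (b).

Limit models have dimension $d$, whereas a block-spherical model has dimension at most $p$. This gives the last assertion. ∎

## 5 The coloured $G$-Wishart posterior mean

We take $D=0$, the choice that needs no prior guess of the covariance. Let $\bar K_\delta$ be the posterior mean under $|K|^{(\delta-2)/2}dK$. When $\delta+n\ge2$, the posterior is log-concave, and it is proper on $\mathcal X$. The prior is invariant under scaling exactly when $\delta$ equals
$$\delta^*=2-\frac{2d}p .$$

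**Theorem 5.1.** *Let $\delta+n\ge2$ and suppose that the MLE exists almost surely.*

*(a) If $\delta\ne\delta^*$ or $\delta<0$, then $\bar K_\delta$ is uniformly improvable. When $d>p$, this covers every such $\delta$.*

*(b) If $\delta=\delta^*$ and $I_{\mathcal G}(\delta^*+a,I)=O(a^{-2})$ as $a\downarrow0$, then $\bar K_\delta$ is admissible.*

The proofs for this section and the next are in Appendix 1.

## 6 Some special coloured graphs

### 6.1 A vertex with its own colours

For many graphs, including every uncoloured graph with an edge, changing one diagonal entry of the MLE already gives a uniform improvement.

**Proposition 6.1.** *Suppose that vertex $i$ forms a colour class by itself, and that $k\ge1$ edge classes consist only of edges at $i$. Whenever the MLE exists almost surely,*
$$R\Big(\hat K+\frac k{nS_{ii}}e_ie_i^t,\ K\Big)\le R(\hat K,K)-\Big\{\frac kn-\log\Big(1+\frac kn\Big)\Big\},\qquad K\in P .$$

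### 6.2 The star with its leaves in one colour class

This is Figure 1(b) of Massam, Li and Gao [2015]. The centre and the edges all have their own colours. Here the Bayes estimator removes almost all of the risk when the star is large.

**Proposition 6.2.** *For this star with $k$ leaves, $n\ge2$ and every $K\in P$,*
$$R(\hat K,K)\ge\frac kn,\qquad R(\bar K_0,K)\le\log\Big(1+\frac kn\Big)+\frac6{n-1}.$$

### 6.3 Graphs with an admissible posterior mean

The graphs in Figure 1(a), (b), (d) and (e) of Massam, Li and Gao have $d>p$, so Theorem 5.1(a) applies to them.

The remaining graph, Figure 1(c), is the star with one vertex colour and distinct edge colours. It has $d=p$ and $\delta^*=0$. By their Theorem 4.3, $I_{\mathcal G}(\delta,I)$ is a constant multiple of
$$(2/p)^{p\delta/2}\,\Gamma(p\delta/2)\,B\big(\delta/2,(p-1)/2\big),$$
which has a double pole at zero. So for $n\ge2$ and $p\ge3$, the posterior mean $\bar K_0$ is admissible and the MLE is not.

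Next take a connected bipartite graph with $p\ge3$, one vertex colour and one edge colour. Its extreme adjacency eigenvalues are simple. Hence $|K|^{-2/p}$ is integrable on the segment $\{K\in P:\operatorname{tr}K=1\}$, and $I_{\mathcal G}(\delta^*+a,I)=O(a^{-1})$. For $n\ge2$, the posterior mean with $\delta=2-4/p$ is admissible, while the MLE is inadmissible by Proposition 3.2.

*Remark 1.* Theorem 3.1 does not cover $n=1$, for which the bound (8) can fail.

*Remark 2.* Theorem 5.1 is not a complete classification. It leaves undecided the case where $\delta=\delta^*\ge0$ and the bound in (b) fails.

## Appendix 1

### Proofs of Sections 5 and 6

**Proof of Theorem 5.1.** Write $\bar K=\bar K_\delta$, $N=\delta+n-2\ge0$, $Y=XX^t$ and $\kappa=Np+2d$. Here $K$ denotes the posterior variable, $\Sigma=K^{-1}$, and $K_0$ is the true parameter. The marginal density $m$ satisfies $\nabla\log m=-\bar KX$. By homogeneity, $\langle K,Y\rangle$ has posterior law $\chi^2_\kappa$, so $\langle\bar K,Y\rangle=\kappa$.

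For $H\in\bar P$ and $t>0$, translation by $tH$ maps $P$ into itself and does not decrease the determinant. Hence
$$\Pr(K\succeq tH\mid X)\ge e^{-t\langle H,Y\rangle/2}.$$
Let $\lambda$ be the least eigenvalue of $K\bar K^{-1}$. Integrating over $t$, and separately taking $H=\bar K$, gives
$$H\preceq\tfrac12\langle H,Y\rangle\bar K,\qquad\Pr(\lambda<t\mid X)\le\kappa t/2.\tag{16}$$

*Part (a), $\delta\neq\delta^*$.* We have
$$E_{K_0}\langle(K_0-\bar K)X,X\rangle=np-\kappa=p(\delta^*-\delta).$$
Inequality (5) with $V=\pm\varepsilon X$ gives a uniform improvement.

*Part (a), $\delta<0$.* Put $V=-E(\Sigma/\operatorname{tr}\Sigma\mid X)\,X$, which is smooth on $\mathcal X$. Writing $\Sigma X=\Sigma^{1/2}\Sigma K^{1/2}X$ and using (16) with Hölder's inequality,
$$\|\bar K^{1/2}V\|\le E\big(\lambda^{-1/2}\langle K,Y\rangle^{1/2}\mid X\big)\le C.\tag{17}$$
Since $\operatorname{div}_X(\varphi_K\Sigma X)=\varphi_K(n\operatorname{tr}\Sigma-\|X\|^2)$,
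$$\operatorname{div}(mV)/m=-n+\|X\|^2E(1/\operatorname{tr}\Sigma\mid X).$$
The function $|K|^{N/2}e^{-\langle K,Y\rangle/2}/\operatorname{tr}\Sigma$ vanishes on $\partial P$ and at infinity. Its derivative in the direction $I$ therefore integrates to zero, which gives
$$\|X\|^2E(1/\operatorname{tr}\Sigma\mid X)=N+2E\big(\operatorname{tr}\Sigma^2/(\operatorname{tr}\Sigma)^2\mid X\big).$$
Thus $\delta-2\le\operatorname{div}(mV)/m\le\delta$. Now
$$\operatorname{div}(\varphi_{K_0}V)=\varphi_{K_0}\big\{\operatorname{div}(mV)/m-\langle(K_0-\bar K)X,V\rangle\big\},$$
and this is integrable by (16) and (17).

The same two bounds give $|\langle HX,V\rangle|\le C\langle H,Y\rangle$ for all $H\in\bar P$. Along the flow of $V$, each $\langle H,Y\rangle$ therefore changes at most at a fixed exponential rate, and the flow exists in $\mathcal X$ for all real times. The pullback of $\varphi_{K_0}dX$ under the flow has constant total mass. Its time derivative is the pullback of $\operatorname{div}(\varphi_{K_0}V)dX$, so by Fubini's theorem this divergence has integral zero. Consequently
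$$E_{K_0}\langle(K_0-\bar K)X,V\rangle\le\delta .$$
By (5) and (17), $R(\bar K_{\varepsilon V},K_0)\le R(\bar K,K_0)+\varepsilon\delta+C\varepsilon^2$, which is a uniform improvement for small $\varepsilon$. If $d>p$, then $\delta^*<0$, so one of the two cases always applies.

*Part (b).* We verify (10). The posterior variable $\Lambda=\langle K,\bar K^{-1}\rangle$ is nonnegative and log-concave with mean $p$, so each of its moments is bounded uniformly in $X$. As $e^{\rho(K,\bar K)}\le\Lambda+1/\lambda$, the first condition follows from (16) and the Cauchy–Schwarz inequality.

Write $K=t\Theta$ with $t=\operatorname{tr}K$. Being scale invariant, the prior factors as $\mu=(dt/t)\,\nu(d\Theta)$. Then
$$I_{\mathcal G}(\delta^*+2a,I)=2^{pa}\Gamma(pa)\int|\Theta|^ad\nu,$$
so the hypothesis gives $\int|\Theta|^ad\nu=O(a^{-1})$. Since $|\log t|-\log|\Theta|\le3p\sigma(K)+C$,
$$\int e^{-3pa\sigma}d\mu\le C\int_0^\infty e^{-a|\log t|}\frac{dt}t\int|\Theta|^ad\nu=O(a^{-2}).$$
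Lemma 3.2 applies. ∎

**Proof of Proposition 6.1.** By (1), $\hat\Sigma_{ii}=S_{ii}$. The Sherman–Morrison formula shows that the loss changes by
$$\log\Big(1+\frac kn\Big)-\frac k{n+k}\,\frac{e_i^t\hat\Sigma K\hat\Sigma e_i}{S_{ii}}.$$
Let $u_j$ be the indicator vector of the neighbours joined to $i$ by the $j$th class, and let $U=(e_i,u_1,\dots,u_k)$. By (1), $U^t\hat\Sigma e_i=U^tSe_i$. Also $K\succeq U(U^tK^{-1}U)^{-1}U^t$.

Standardize $U^tX$ by a triangular matrix, so that its rows $z_0,\dots,z_k$ are independent standard normal vectors and $z_0$ is proportional to row $i$ of $X$. Then
$$\frac{e_i^t\hat\Sigma K\hat\Sigma e_i}{S_{ii}}\ge\frac1n\sum_{j=0}^k\frac{\langle z_j,z_0\rangle^2}{\|z_0\|^2}.$$
The right side has mean $(n+k)/n$, and the result follows. ∎

**Proof of Proposition 6.2.** Let $\alpha$ be the marginal precision of the centre, $\beta\in\mathbb R^k$ the regression coefficients of the leaves on it, and $\tau$ their common conditional precision. Let $s_0$ be the sum of squares at the centre, $\hat\beta$ the least squares estimate and $s_1$ the total residual sum of squares. Put $f=(n-1)k$. Then
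$$\alpha s_0\sim\chi_n^2,\qquad\tau s_0\|\hat\beta-\beta\|^2\sim\chi_k^2,\qquad\tau s_1\sim\chi_f^2 .$$
An estimate with parameters $(\alpha',\hat\beta,\tau')$ has loss
$$\frac{\alpha+\tau\|\hat\beta-\beta\|^2}{\alpha'}-\log\frac\alpha{\alpha'}-1+k\Big(\frac\tau{\tau'}-\log\frac\tau{\tau'}-1\Big).$$
The MLE has $\alpha'=n/s_0$ and $\tau'=nk/s_1$. By Jensen's inequality its risk is
$$-E\log\frac{\chi_n^2}n-kE\log\frac{\chi_f^2}{nk}\ge k\log\frac n{n-1}\ge\frac kn .$$

The prior with $\delta=0$ is proportional to $\alpha^{-1}d\alpha\,d\beta\,d\tau$. A posteriori, $\alpha\sim\chi_n^2/s_0$, $\tau\sim\chi^2_{f+2}/s_1$ and $\beta\mid\tau\sim N(\hat\beta,I/(\tau s_0))$. The free entries of $K$ are $\alpha+\tau\|\beta\|^2$, $-\tau\beta$ and $\tau$. Hence $\bar K_0$ has parameters $\alpha'=(n+k)/s_0$, $\hat\beta$ and $\tau'=(f+2)/s_1$. Its risk is
$$\log(n+k)-E\log\chi_n^2+k\Big\{\log(f+2)-E\log\chi_f^2-\frac2{f+2}\Big\}.$$
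Since $\log j-E\log\chi_j^2\le2/j$, this is at most $\log(1+k/n)+2/n+4/(n-1)$. ∎

## References

Benzécri, J.-P. (1960). Sur les variétés localement affines et localement projectives. *Bull. Soc. Math. France* 88, 229–332.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Bochnak, J., Coste, M. and Roy, M.-F. (1998). *Real Algebraic Geometry*. Springer.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Brown, L. D. and Fox, M. (1974). Admissibility of procedures in two-dimensional location parameter problems. *Ann. Statist.* 2, 248–266.

Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*. Academic Press.

Chojecki, A., Graczyk, P., Ishi, H. and Kołodziejek, B. (2026). A new class of colored Gaussian graphical models with explicit normalizing constants. arXiv:2601.16945.

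Dey, D. K., Ghosh, M. and Srinivasan, C. (1987). Simultaneous estimation of parameters under entropy loss. *J. Statist. Plann. Inference* 15, 347–363.

Efron, B. and Morris, C. (1976). Multivariate empirical Bayes and estimation of covariance matrices. *Ann. Statist.* 4, 22–32.

Greenleaf, F. P. (1969). *Invariant Means on Topological Groups*. Van Nostrand.

Højsgaard, S. and Lauritzen, S. L. (2008). Graphical Gaussian models with edge and vertex symmetries. *J. R. Statist. Soc. B* 70, 1005–1027.

Homs, R., Kuznetsova, O. and Stolz, B. J. (2026). A computational approach to maximum likelihood thresholds for colored Gaussian graphical models. arXiv:2609.02382.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Konno, Y. (2001). Inadmissibility of the maximum likelihood estimator of normal covariance matrices with the lattice conditional independence. *J. Multivariate Anal.* 79, 33–51.

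Konno, Y. (2007). Estimation of normal covariance matrices parametrized by irreducible symmetric cones under Stein's loss. *J. Multivariate Anal.* 98, 295–316.

Laurent, M. and Varvitsiotis, A. (2014). A new graph parameter related to bounded rank positive semidefinite matrix completions. *Math. Program.* 145, 291–325. Numbering as in arXiv:1204.0734.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Lyons, T. (1983). A simple criterion for transience of a reversible Markov chain. *Ann. Probab.* 11, 393–402.

Massam, H., Li, Q. and Gao, X. (2015). Bayesian precision matrix estimation for graphical Gaussian models with edge and vertex symmetries. arXiv:1506.04347.

Rajaratnam, B., Massam, H. and Carvalho, C. M. (2008). Flexible covariance estimation in graphical Gaussian models. *Ann. Statist.* 36, 2818–2849.

Sun, D. and Sun, X. (2005). Estimation of the multivariate normal precision and covariance matrices in a star-shape model. *Ann. Inst. Statist. Math.* 57, 455–484.

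Vernicos, C. (2009). Spectral radius and amenability in Hilbert geometries. *Houston J. Math.* 35, 1143–1169.
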